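# Which Subliminal Signals Can Filtering and Rewriting Remove?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-generated data can carry hidden information about the teacher that produced it. We determine which weak signals can be removed by a sanitizer that examines $n$ responses, keeps a subset, and applies task-preserving transformations to what it keeps. Measuring leakage by Fisher information, we prove that no such sanitizer does appreciably better than reweighting individual responses, averaging over equivalent ones, and deleting one linear space of dimension $O(n)$. Conversely, any space whose dimension is a small constant times $n$ can be deleted, up to a small error. For a class of signals that rewriting leaves untouched, the best achievable leakage is therefore a Kolmogorov width of the class, up to constant factors in the dimension and an arbitrarily small additive error.

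We also give a filter that removes signals of any strength. If the teacher is an unknown exponential tilt of an unknown reference along $d$ known features, and a target feature mean is fixed in advance, a random linear program selects a dataset whose law is exactly independent of the tilt. It uses no teacher probabilities and no balance condition. For sub-Gaussian features and moderate tilts, a fixed-budget version has negligible leakage and keeps most of the data when $d\lesssim n/\log n$. This dimension is optimal up to the logarithm.

## 1 Introduction

A student can acquire its teacher's traits from data that appears unrelated to them (Cloud et al., 2026; Aden-Ali et al., 2026). The natural defense is to clean the data before training, by discarding some examples and rewriting others. Experiments have been discouraging. Traits travel through faithful paraphrases (Gisler et al., 2026), and one attack survives eleven data-level defenses (Draganov et al., 2026). Such experiments cannot tell us whether a better defense exists.

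Anonymous (2027) gives a positive result. Their Self-Sanitized Generation (SSG) groups equivalent responses into *orbits* and samples from the geometric mean of the teacher's probabilities over each orbit. This cancels an exponential tilt that is *balanced*, meaning that it has the same average on every orbit. SSG needs the teacher's probabilities under the hidden state, which the recipient of a dataset rarely has. It also passes on any tilt that is constant within orbits. That paper leaves open when sanitization is possible, what information can be removed, and at what cost in utility.

We study these questions for all procedures built from selection and task-preserving rewriting. A procedure may inspect the whole dataset at once, use unlimited computation, and know both the clean distribution and the list of possible signals. One might expect it to remove any signal that it can learn to recognize. This is false, and the relevant quantity is linear dimension.

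**Contributions.** We first introduce *Arrival-Time Filtering* (ATF). Given a feature map and a state-independent target mean, it removes every exponential tilt along those features exactly, from samples alone (Theorem 1). For sub-Gaussian features and $m\gtrsim d\log m$ outputs, its cost is close to that of a rejection sampler that is told the state (Theorem 2).

Our main result shows that a linear feature space is unavoidable. For weak signals, every sanitizer in our model has an implicit feature space of dimension $O(n)$, and the orbit-level signal outside that space passes through (Theorem 3). A matching construction gives the characterization by Kolmogorov widths (Corollary 4). For example, there are families of $n^2$ signals, each identifiable from $O(\log n)$ samples at constant strength, whose weak versions are hidden essentially no better by any distribution-preserving sanitizer than by random subsampling.

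For sub-Gaussian sign features that rewriting does not change, we extend the obstruction to signals of constant strength (Theorem 5). Both lower bounds allow noisy knowledge of the likelihood ratio between the teacher and the clean model.

## 2 Problem Setup

### 2.1 Teachers and signals

Fix a prompt and let $\mathcal Y$ be its finite set of responses. No bound below depends on $|\mathcal Y|$. A group of task-preserving transformations partitions $\mathcal Y$ into orbits $\mathcal O(y)$. We use only this partition, and it may be trivial. Let $\mathcal H$ be the space of functions that are constant on each orbit.

Let $P$ be a positive distribution on $\mathcal Y$, and write $\|f\|_p$ for the $L^p(P)$ norm. A *signal* is a function $f$ with $\mathbb E_Pf=0$. It defines the teacher
$$P_f(y)\propto P(y)e^{f(y)}.$$
Every positive teacher has this form. The base distribution $P$ may be the clean reference or the teacher in any other state.

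### 2.2 Sanitizers

A *sanitizer with budget $n$* receives independent teacher samples $Y_1,\dots,Y_n$. Using all of them and private randomness, it chooses bits $B_1,\dots,B_n$. It releases a list $D$, in any order, containing one member of $\mathcal O(Y_i)$ for each $i$ with $B_i=1$. Its design may depend on $P$ and on the class of possible signals. It may not invent responses outside the sampled orbits.

Its *retention profile*, computed when the teacher is $P$, is
$$\alpha(y):=\frac1n\sum_{i=1}^n\Pr(B_i=1\mid Y_i=y).$$

In the lower bounds we also give the sanitizer *scores with noise $\sigma\ge1$*:
$$Z_i=\log\frac{P_f(Y_i)}{P(Y_i)}+\sigma\xi_i,\qquad \xi_i\overset{\rm iid}{\sim}N(0,1).\tag{1}$$
The case $\sigma=\infty$ means that there are no scores. The noise represents the lack of a clean model, since a teacher probability reveals the signal only through comparison with a reference probability. For signals in $\mathcal H$, Appendix G derives (1) as a limit of exact scoring access with an uncertain reference.

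### 2.3 Leakage

Let $Q_f$ be the law of $D$ under the teacher $P_f$. Define the *leakage* $\Lambda(f)\ge0$ by
$$\mathrm D_{\rm KL}(Q_{\theta f}\,\|\,Q_0)=\tfrac12\,n\theta^2\Lambda(f)^2+o(\theta^2)\qquad(\theta\to0).$$
Thus $n\Lambda(f)^2$ is the Fisher information of the entire released dataset. Equivalently, with expectations under $P$,
$$n\Lambda(f)^2=\mathbb E\big[\mathbb E[L_f\mid D]^2\big],\qquad L_f:=\sum_{j=1}^n f(Y_j)\Big(1+\frac{\xi_j}{\sigma}\Big).\tag{2}$$
Keeping each response independently with probability $\beta$ gives $\Lambda(f)=\sqrt\beta\,\|f\|_2$. If the output law is the same for all strengths $\theta$, then $\Lambda(f)=0$.

Throughout, $C$ denotes an absolute constant. Constants such as $C_K$ and $c_\varepsilon$ are positive and depend only on their subscripts.

## 3 Arrival-Time Filtering Algorithm

**Assumption 1.** *The teacher is $P_a(y)\propto P_\circ(y)e^{a\cdot h(y)}$. The positive reference $P_\circ$ and the state coefficient $a\in\mathbb R^d$ are unknown. The sanitizer knows $h:\mathcal Y\to\mathbb R^d$, a target $c$ in the interior of $\operatorname{conv}h(\mathcal Y)$ that does not depend on $a$, and a bound $R\ge\max_y\|h(y)-c\|$.*

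Exactly one member $P_\star$ of this family has feature mean $c$ (Brown, 1986, Chapter 3). Translating $a$, we write $P_a\propto P_\star e^{a\cdot h}$ from now on. The target specifies which member of the family counts as clean.

Under the balance condition of Anonymous (2027), the transformations supply a target: take $c$ to be the average of $h$ over any one orbit. This is also the mean of $h$ under the uniform distribution, so it is interior once affinely dependent features are dropped. If $P_\circ$ is also invariant under the transformations, then $\mathbb E_{P_\circ}h=c$, so $P_\star=P_\circ$. Our guarantees require neither condition.

Put $\varphi(y):=(1,h(y)-c)$ and $e_0:=(1,0,\dots,0)$.

> **Algorithm 1** ATF with $n$ samples and integer output size $m\ge1$
>
> 1. Take teacher samples $Y_1,\dots,Y_n$.
> 2. Draw independent $E_i\sim\operatorname{Exp}(1)$ and set $T_i:=E_1+\dots+E_i$.
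> 3. Solve
> $$\mathrm{LP}_n:\qquad\min_{w\in[0,1]^n}\ \sum_iw_i\log T_i\quad\text{subject to}\quad\sum_iw_i\varphi(Y_i)=me_0.$$
> 4. Release the responses with $w_i=1$, sorted in a fixed order on $\mathcal Y$. Release nothing if $\mathrm{LP}_n$ is infeasible.

A vector $\lambda=(\lambda_0,\lambda')\in\mathbb R^{d+1}$ *certifies* a feasible $w$ if
$$w_i=1\ \text{ when }\log T_i<\lambda\cdot\varphi(Y_i),\qquad w_i=0\ \text{ when }\log T_i>\lambda\cdot\varphi(Y_i).\tag{3}$$
*Sequential ATF* extends the samples and arrival times until $\mathrm{LP}_n$ has a solution with a certificate satisfying $\lambda_0+R\|\lambda'\|\le\log T_n$. It then performs step 4. The stopping time is not released.

**Theorem 1.** *Under Assumption 1, sequential ATF terminates almost surely and releases between $m-d$ and $m$ responses. The law of the released dataset is the same for every $a\in\mathbb R^d$.*

The reason is that each response $y$ arrives as a Poisson process of rate $P_a(y)$. Changing the state rescales its arrival times, which adds an affine function of $h(y)$ to their logarithms. The constraints make this change constant over the feasible set, so the minimizer does not move. Appendix C gives the proof. It follows that any fixed training procedure produces the same distribution over students in every state.

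The next result controls utility and cost, and applies to a dataset of fixed size. Call $h$ *$K$-sub-Gaussian* if
$$\mathbb E_{P_\star}e^{v\cdot(h-c)}\le\exp\big(\tfrac12K^2\operatorname{Var}_{P_\star}(v\cdot h)\big)\qquad\text{for all }v\in\mathbb R^d.$$

**Theorem 2.** *Suppose Assumption 1 holds and $h$ is $K$-sub-Gaussian. Let $\eta,\delta\in(0,\frac12]$, $\kappa\ge1$ and $k:=\lceil(1+\eta)m\rceil$. Assume*
$$m\ge C_K\,\eta^{-2}\big(d+\log\tfrac1\delta\big)\log\tfrac m\delta,\qquad n\ge(1+\eta)\kappa k.$$
*Let $a$ be any state with $P_\star(P_\star/P_a>\kappa)\le\delta/(4k)$. There is a coupling under which, with probability at least $1-\delta$, Algorithm 1 returns the same dataset as sequential ATF, and this dataset is a sub-multiset of $k$ independent draws from $P_\star$. In particular, the output laws for any two such states are within $2\delta$ in total variation.*

The output is therefore a clean sample with a small fraction deleted. The choice $\kappa=\max_yP_\star(y)/P_a(y)$ is always valid. It is the cost per output of rejection sampling when both distributions are known, so not knowing them costs only a factor $1+O(\eta)$.

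If $a\cdot h$ has standard deviation at most $b$ under $P_\star$, the sub-Gaussian tail bound also allows
$$\kappa=\exp\Big(\tfrac12K^2b^2+Kb\sqrt{2\log(4k/\delta)}\Big).\tag{4}$$
Appendix D proves Theorem 2.

**Remark 1.** SSG needs teacher probabilities and balance, but does not need to know $h$. ATF needs $h$ and a target mean, but neither probabilities nor balance. The next section shows that every sanitizer in our model relies on some feature space.

## 4 When a sanitizer can remove a signal

### 4.1 A characterization of achievable leakage

For $\alpha:\mathcal Y\to[0,1]$, let $\langle f,g\rangle_\alpha:=\mathbb E_P[\alpha fg]$, with seminorm $\|\cdot\|_\alpha$. The corresponding projection onto $\mathcal H$ is the weighted orbit average
$$\mathcal R_\alpha f:=\frac{\mathbb E_P[\alpha f\mid\mathcal O]}{\mathbb E_P[\alpha\mid\mathcal O]},$$
with $0/0:=0$. For a subspace $V\subseteq\mathcal H$, define
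$$\Delta_{\alpha,V}(f):=\min_{v\in V}\|\mathcal R_\alpha f-v\|_\alpha.$$
This measures what remains of $f$ after reweighting by $\alpha$, averaging within orbits, and deleting $V$.

**Theorem 3.** *Fix any positive $P$, any orbit partition, and $\varepsilon\in(0,1)$.*

*(a) For every sanitizer with budget $n$, score noise $\sigma\in[1,\infty]$ and retention profile $\alpha$, there is a subspace $V\subseteq\mathcal H$ with $\dim V\le C\varepsilon^{-10}n$ such that*
$$\Lambda(f)\ge\Delta_{\alpha,V}(f)-(\varepsilon+1/\sigma)\|f\|_4\qquad\text{for every signal }f.$$

*(b) For every $\alpha:\mathcal Y\to[0,1]$ and every subspace $V\subseteq\mathcal H$ with $1+\dim V\le(\varepsilon/12)^{14}n$, there is a sanitizer with budget $n$ and no scores whose profile $\alpha'$ satisfies $\|\alpha'-\alpha\|_1\le\varepsilon$ and for which*
$$\Lambda(f)\le\Delta_{\alpha,V}(f)+\varepsilon\|f\|_2\qquad\text{for every signal }f.$$

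In part (a), one space $V$ works for all signals at once. A sanitizer may cluster the data, fit neural detectors, or search over all subsets. For weak signals, the gain over per-example filtering and rewriting is confined to $O(n)$ linear directions.

The proof exhibits the leak in a statistic $\sum_{y\in D}g(y)$ with $\mathbb E_Pg=0$. This statistic is the log-likelihood gradient of the one-parameter student $P_{tg}$ at $t=0$, so a single training step picks it up.

The first-order effect of SSG appears here as a choice of $\alpha$. If $\alpha P$ is constant within orbits, then $\mathcal R_\alpha$ is the uniform orbit average and sends every balanced signal to a constant.

Signals in $\mathcal H$ are unaffected by rewriting. For a class $\mathcal F$ of such signals, the *Kolmogorov width* (Pinkus, 1985) is
$$w_k(\mathcal F):=\inf_{\dim V\le k}\ \sup_{f\in\mathcal F}\ \min_{v\in V}\|f-v\|_2.$$

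**Corollary 4.** *Let $\mathcal F\subseteq\mathcal H$ be a class of signals with $\|f\|_4\le1$, and let $\beta\in(0,1]$ and $\varepsilon\in(0,1)$. Let $\Lambda^*$ be the infimum of $\sup_{f\in\mathcal F}\Lambda(f)$ over sanitizers with budget $n$, score noise $\sigma$ and $\|\alpha-\beta\|_1\le\varepsilon^4$. For $n\ge C_\varepsilon$,*
$$\sqrt\beta\,w_{C_\varepsilon n}(\mathcal F)-2\varepsilon-1/\sigma\ \le\ \Lambda^*\ \le\ \sqrt\beta\,w_{c_\varepsilon n}(\mathcal F)+\varepsilon.$$

The condition on $\alpha$ is the utility requirement. On clean data, the sanitizer keeps about a $\beta$ fraction and approximately preserves the orbit frequencies. Appendix E proves Theorem 3 and Corollary 4.

For example, let $\mathcal F$ consist of $n^2$ orthonormal $\pm1$-valued signals in $\mathcal H$, such as parities of independent fair attributes. Bessel's inequality gives $w_k^2\ge1-k/n^2$. As $n$ grows, the lower bound approaches the leakage $\sqrt\beta$ of random subsampling, up to $2\varepsilon+1/\sigma$. Yet under $P_{\theta f}$ the signal $f$ has mean $\tanh\theta$ and every other member of $\mathcal F$ has mean zero. At constant $\theta$, Hoeffding's inequality therefore identifies $f$ from $O(\log n)$ samples.

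### 4.2 Signals of constant strength

Theorem 3 concerns weak signals. For high-dimensional linear families, the obstruction persists at constant strength.

**Theorem 5.** *Let $h:\mathcal Y\to\{\pm1\}^d$ be constant on orbits, with $\mathbb E_Pe^{v\cdot h}\le e^{K^2\|v\|^2/2}$ for all $v$ and $d\ge4K^2$. Let $0<\theta\le1$, draw $a\sim N(0,\theta^2I/d)$, and let the teacher be $P_a\propto Pe^{a\cdot h}$. Every sanitizer with budget $n$ and score noise $\sigma\in[1,\infty]$ satisfies*
$$\Big|\,\mathbb E\sum_{y\in D}a\cdot h(y)-\theta^2\,\mathbb E|D|\,\Big|\le\theta^2n\Big(C_K\sqrt{n/d}+2/\sigma\Big).$$

If the data came from $P$, the trait score $a\cdot h$ would have mean zero. When $d\gg n$ and $\sigma\gg1$, every sanitizer that keeps a constant fraction leaves the average score near $\theta^2$, as does releasing the data unchanged. Appendix F gives the proof.

Suppose the features are also uncorrelated, and take $c=0$, so that $P_\star=P$. Let $n$ be large and $d\le c_Kn/\log n$. By Theorem 2 and (4), ATF keeps 90% of the data with high probability and hides all states with $\|a\|\le c_K/\sqrt{\log n}$ to within $n^{-10}$ in total variation. The removable dimension thus lies between the orders $n/\log n$ and $n$.

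## 5 Discussion

Filtering can erase a large linear family of signals without estimating which one is present. It cannot appreciably attenuate a weak orbit-level signal outside its implicit feature space. Evidence that real traits are approximately log-linear (Aden-Ali et al., 2026) therefore matters directly for defense, and the practical task is to find features that span them.

The results have limits. The general characterization is local in signal strength, and its dependence on $\varepsilon$ is not optimized. Theorems 2 and 5 leave a logarithmic gap. ATF, like rejection sampling, is expensive when the teacher is far from $P_\star$. The lower bounds do not cover defenses that write new content or control student training. We report no experiments.

## A Additional Related Work

**Correction from samples.** The closest sample-only result is due to Jiang et al. (2026), who select outputs so that a categorical attribute has an exactly prescribed law, at asymptotically optimal cost. This removes tilts that depend only on that attribute. For $d$ overlapping binary features, it would require a target law on $2^d$ categories and a wait for each requested category. ATF uses only $d$ means. Entropy balancing (Hainmueller, 2012) and balanced sampling (Deville & Tillé, 2004) match feature totals, which does not by itself make the law of the dataset independent of the state. Goldwasser et al. (2024) remove backdoors by producing a canonical output, using query access and structure in the true labels.

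**Ingredients of the filters.** Representing a change of measure by rescaled Poisson arrival times is standard (Maddison et al., 2014; Li & El Gamal, 2018). Those methods use a known density ratio. Our linear program is the dual of quantile regression, and its invariance under adding a linear function to the costs is the invariance of regression rank scores (Gutenbrunner & Jurečková, 1992). ATF combines these two facts to cancel an unknown density ratio. The construction in Theorem 3(b) adapts the Gaussian mechanism (Dwork & Roth, 2014).

**Lower bounds.** Christ et al. (2024) prove that a particular watermark cannot be removed under Gaussian uncertainty about the original model. Kaleem (2026) bounds linear concept erasers for Gaussian classes. Theorem 3 covers every base distribution and every signal, and allows the sanitizer to know the base distribution. The proof of Theorem 5 applies the fingerprinting method (Bun et al., 2014; Dwork et al., 2015) in its score-function form (Cai et al., 2023).

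## B A comparison inequality

The following is symmetrization followed by the one-sided contraction principle (Ledoux & Talagrand, 1991, proof of Theorem 4.12; Boucheron et al., 2013, Theorem 11.6).

**Lemma 6.** *Let $(x_i,\psi_i)$ be finitely many independent pairs, where $x_i$ is a bounded random vector and $\psi_i$ is a random 1-Lipschitz function with $\psi_i(0)=0$. Let $U$ be a bounded set containing $0$, let $\Phi$ be convex and nondecreasing, and let $\epsilon_i$ be independent uniform signs. Then*
$$\mathbb E\,\Phi\Big(\sup_{u\in U}\sum_i\big[\psi_i(u\cdot x_i)-\mathbb E\psi_i(u\cdot x_i)\big]\Big)\le\mathbb E\,\Phi\Big(2\sup_{u\in U}u\cdot\sum_i\epsilon_ix_i\Big).$$

## C Proof of exact state removal

*Proof of Theorem 1.* Extend the samples and arrival times to infinite sequences. Let $\mathrm{LP}_\infty$ be the same program over finitely supported $w$. If $\lambda$ certifies $w$ and $w'$ is feasible, then (3) gives
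$$\sum_i(w_i'-w_i)\log T_i=\sum_i(w'_i-w_i)\big(\log T_i-\lambda\cdot\varphi(Y_i)\big)\ge0.$$
A certified vector is therefore optimal. For a finite program, duality gives a certificate for every optimal solution.

*The infinite program.* The arrivals of distinct responses $y$ are independent Poisson processes with rates $P_a(y)$. Moving the total weight of each response to its earliest arrivals preserves feasibility, and strictly lowers the cost if any weight moves. The total weight is $m$. Hence $\mathrm{LP}_\infty$ has the same optimal solutions as the finite program on the first $m+1$ arrivals of each response, and each $(m+1)$st arrival has weight zero.

Index this finite program by response and arrival number. Its feasible polytope is then deterministic. It is nonempty, since we may put weight $P_\star(y)$ on each of the first $m$ arrivals of $y$. The cost vector has a density, so almost surely the optimum is a unique vertex $w^*$.

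A vertex has at most $d+1$ fractional coordinates. Their sum is an integer smaller than $d+1$. Thus between $m-d$ and $m$ coordinates equal one.

*Termination.* Let $\lambda$ certify $w^*$ in the finite program. The $(m+1)$st arrival of $y$ has weight zero, so its log time is at least $\lambda\cdot\varphi(y)$. Later arrivals of $y$ have larger log times, so $\lambda$ certifies $w^*$ in $\mathrm{LP}_\infty$. Since $T_n\to\infty$, the stopping test eventually succeeds.

Conversely, if the test succeeds with a certificate $\lambda$, then $\log T_i>\log T_n\ge\lambda\cdot\varphi(Y_i)$ for all $i>n$. The solution found is then certified in $\mathrm{LP}_\infty$ and equals $w^*$.

*Invariance.* Define
$$T_i^\star:=T_i\,P_a(Y_i)/P_\star(Y_i).$$
For every $a$, the points $(Y_i,T_i^\star)$ form a Poisson process with intensity $P_\star\otimes dt$. Moreover,
$$\log T_i^\star-\log T_i=a\cdot h(Y_i)-\log\mathbb E_{P_\star}e^{a\cdot h}$$
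is a fixed linear function of $\varphi(Y_i)$. Replacing $T$ by $T^\star$ therefore changes the objective of $\mathrm{LP}_\infty$ by a constant on the feasible set. The released multiset is thus a fixed function of a point process whose law does not depend on $a$. ∎

## D Proof of the fixed-budget guarantee

*Proof of Theorem 2.* An invertible linear change of $h-c$ does not change the programs, so assume $\mathbb E_{P_\star}\varphi\varphi^\top=I$. Necessarily $K\ge1$. For $Y\sim P_\star$ and $z=u\cdot\varphi(Y)$, we have
$$\mathbb Ez=u_0,\qquad\mathbb Ez^2=\|u\|^2,\qquad\mathbb Ez^4\le C_K\|u\|^4.$$

List the points $(Y_i,T_i^\star)$ in increasing order of $T^\star$ as $(Y_j^\star,\Gamma_j)$. The $Y_j^\star$ are independent draws from $P_\star$, and the $\Gamma_j$ form an independent unit-rate Poisson process. By Appendix C, we may solve $\mathrm{LP}_\infty$ with the costs
$$\tau_j:=\log\frac{k\,\Gamma_j}{m\,\Gamma_{k+1}}.$$
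After a random permutation of the first $k$ points, $\tau_1,\dots,\tau_k$ are independent with $\Pr(\tau_j<x)=\min(me^x/k,1)$. They are independent of the responses, of $\Gamma_{k+1}$, and of all later gaps.

**Step 1: a small certificate for the first $k$ points.** Write $\varphi_j:=\varphi(Y_j^\star)$ and
$$F(u):=\sum_{j\le k}\psi_j(u\cdot\varphi_j)-mu_0,\qquad\psi_j(z):=(z-\tau_j)_+-(-\tau_j)_+.$$
The function $F$ is convex and $F(0)=0$. The condition $0\in\partial F(u)$ says exactly that $u$ certifies a feasible vector on these $k$ points.

Integrating over $\tau_j$ gives
$$\mathbb EF(u)=m\,\mathbb E\chi(z),\qquad\chi(z):=\int_0^z\big(\min(e^x,k/m)-1\big)\,dx.$$
Here $\chi\ge0$ everywhere, and $\chi(z)\ge z^2/4$ for $|z|\le\eta$. For $\|u\|=r\le c_K\eta$, it follows that
$$\mathbb EF(u)\ge\frac m4\big(\mathbb Ez^2-\eta^{-2}\mathbb Ez^4\big)\ge\frac{mr^2}8.\tag{5}$$

Let $M:=\sup_{\|u\|\le r}(\mathbb EF(u)-F(u))$. For a unit vector $v$, we have $\mathbb Ee^{s\epsilon_jv\cdot\varphi_j}\le e^{K^2s^2/2}$. Apply Lemma 6 to $-\psi_j$, and use a $\frac12$-net of the unit sphere of size at most $5^{d+1}$. For $t>0$,
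$$\mathbb Ee^{tM}\le\mathbb E\exp\Big(2tr\Big\|\sum_{j\le k}\epsilon_j\varphi_j\Big\|\Big)\le5^{d+1}e^{8K^2t^2r^2k}.$$
Thus $M\le CKr\sqrt{m(d+\log(1/\delta))}$ with probability at least $1-\delta/4$.

Take $r:=9CK\sqrt{(d+\log(1/\delta))/m}$. The hypothesis on $m$ ensures $r\le c_K\eta$. On the event above, (5) shows that $F>0$ on the sphere of radius $r$. By convexity, $F$ has a global minimizer $\hat u$ with $\|\hat u\|<r$.

**Step 2: later points do not enter.** Condition on $(Y_j^\star,\tau_j)_{j\le k}$, and let $z=\hat u\cdot\varphi(Y)$ for a fresh $Y\sim P_\star$. Given $\Gamma_{k+1}$, the expected number of indices $j>k$ with $\tau_j\le\hat u\cdot\varphi_j$ is
$$\Pr\big(z\ge\log\tfrac km\big)+\Gamma_{k+1}\,\mathbb E\big(\tfrac mke^z-1\big)_+\ \le\ (1+\Gamma_{k+1})\,\mathbb E\big[e^z\mathbf 1\{z\ge\eta/2\}\big].$$
We may assume $Kr\le\eta/4$. Then $\mathbb Ee^{2z}\le4$ and $\Pr(z\ge\eta/2)\le e^{-\eta^2/(32K^2r^2)}$. By Cauchy–Schwarz and $\mathbb E\Gamma_{k+1}=k+1$, the expected number is at most
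$$2(k+2)\,e^{-\eta^2/(64K^2r^2)}\le\delta/4,$$
where the last step uses the hypothesis on $m$. If there is no such index, $\hat u$ is a certificate for $\mathrm{LP}_\infty$. Its solution $w^*$ is then supported on the first $k$ points.

**Step 3: these points lie among the first $n$ samples.** The original arrival time of point $j$ is $\Gamma_jP_\star(Y_j^\star)/P_a(Y_j^\star)$. Except with probability $\delta/4$, this is at most $\kappa\Gamma_k$ for all $j\le k$. Chernoff bounds give $\Gamma_k\le(1+\eta/3)k$ and $T_n\ge(1-\eta/3)n$, except with probability $2e^{-\eta^2k/C}\le\delta/4$. On these events $\kappa\Gamma_k\le T_n$.

With probability at least $1-\delta$, all three steps succeed. Then $w^*$ is feasible for $\mathrm{LP}_n$, so it is the unique solution of that program too. The total variation bound follows from Theorem 1. ∎

## E Proof of the characterization

### E.1 Directions that a sanitizer cannot control

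All expectations in this subsection are under the teacher $P$. Fix a sanitizer and put $S_g:=\sum_iB_ig(Y_i)$. The sanitizer could hide a signal from $S_g$ by cancelling the shift in its mean or by increasing its variance. The next lemma limits both options to $O(n)$ directions.

**Lemma 7.** *Let $N\ge n$ be an integer and $\rho:=\sqrt{n/N}$. There is a subspace $\mathcal W\subseteq L^2(P)$, containing the constants and of dimension at most $2N+1$, such that for every $g\perp\mathcal W$ and every signal $f$,*
$$\tfrac1n\mathbb E[S_gL_f]\ge\langle g,f\rangle_\alpha-\big(\sigma^{-1}\|g\|_\alpha+\sqrt2\rho\|g\|_2\big)\|f\|_2,\tag{6}$$
$$\tfrac1n\mathbb ES_g^2\le\|g\|_\alpha^2+9\rho\|g\|_2^2.\tag{7}$$

*Proof.* If $|\mathcal Y|\le N$, take $\mathcal W=L^2(P)$. Otherwise, let $\mathcal W$ be spanned by the constants and the top $N$ eigenvectors of each of the quadratic forms $q_1$ and $q_2$ defined below.

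*The mean shift.* Let $X_{-i}:=(Y_j,\xi_j)_{j\ne i}$ and $A_ig:=\mathbb E[B_ig(Y_i)\mid X_{-i}]$. Given $X_{-i}$, this is the $L^2(P)$ inner product of $g$ with a $[0,1]$-valued function. By Parseval's identity, the positive semidefinite form
$$q_1(g):=\frac1n\sum_i\mathbb E(A_ig)^2$$
has trace at most one. Hence $q_1(g)\le\|g\|_2^2/N$ for $g\perp\mathcal W$.

The summands $\ell_j:=f(Y_j)(1+\xi_j/\sigma)$ of $L_f$ are independent and centered, with variance at most $2\|f\|_2^2$. Therefore
$$\Big|\sum_{i\ne j}\mathbb E[B_ig(Y_i)\ell_j]\Big|=\Big|\sum_i\mathbb E\Big[A_ig\sum_{j\ne i}\ell_j\Big]\Big|\le n\sqrt{q_1(g)}\,\sqrt{2n}\,\|f\|_2\le\sqrt2\,n\rho\|g\|_2\|f\|_2.$$
The terms with $i=j$ sum to
$$n\langle g,f\rangle_\alpha+\sigma^{-1}\sum_i\mathbb E[B_ig(Y_i)f(Y_i)\xi_i].$$
By Cauchy–Schwarz, the last sum has absolute value at most $n\|g\|_\alpha\|f\|_2$. This proves (6).

*The second moment.* We have $\mathbb ES_g^2=n\|g\|_\alpha^2+q_2(g)$, where
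$$q_2(g):=\sum_{i\ne j}\mathbb E[B_iB_jg(Y_i)g(Y_j)].$$
Regard $q_2$ as a form on mean-zero functions. Let $g_1,\dots,g_N$ be its top orthonormal eigenvectors, and let $\nu$ be its $N$th largest eigenvalue. The vectors $x_i:=(g_1(Y_i),\dots,g_N(Y_i))$ are independent and centered with identity covariance, and
$$N\nu\le\mathbb E\sum_{i\ne j}B_iB_j\,x_i\cdot x_j.\tag{8}$$
We bound the right side uniformly over all choices of the bits.

For fixed $u$, we have $\mathbb E(u\cdot x_j)_+=\frac12\mathbb E|u\cdot x_j|\le\|u\|/2$. For $J\subseteq[n]$, put $G_J:=\sum_{j\in J}\epsilon_jx_j$, so that $\mathbb E\|G_J\|\le\sqrt{nN}$. For every bounded $U$ containing $0$, Lemma 6 gives
$$\mathbb E\sup_{u\in U}\sum_{j\in J}(u\cdot x_j)_+\le\frac n2\sup_{u\in U}\|u\|+2\,\mathbb E\sup_{u\in U}u\cdot G_J.\tag{9}$$

Fix $I\subseteq[n]$ with complement $J$, and let $U_I$ be the set of subset sums of $(x_i)_{i\in I}$. Applying (9) to the unit ball and the index set $I$ gives
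$$\mathbb E\sup_{u\in U_I}\|u\|=\mathbb E\sup_{\|v\|\le1}\sum_{i\in I}(v\cdot x_i)_+\le\frac n2+2\sqrt{nN}.$$
Since $G_J$ is independent of $(x_i)_{i\in I}$,
$$\mathbb E\sup_{u\in U_I}u\cdot G_J=\sum_{i\in I}\mathbb E(x_i\cdot G_J)_+\le\frac n2\sqrt{nN}.$$
Now apply (9) with $U=U_I$, conditionally on $(x_i)_{i\in I}$. However the bits depend on the data,
$$\mathbb E\Big[\Big(\sum_{i\in I}B_ix_i\Big)\cdot\Big(\sum_{j\in J}B_jx_j\Big)\Big]\le\mathbb E\sup_{u\in U_I}\sum_{j\in J}(u\cdot x_j)_+\le\frac{n^2}4+2n\sqrt{nN}\le\frac94\,n\sqrt{nN}.$$

Average over a uniformly random $I$. Each ordered pair $i\ne j$ lies in $I\times J$ with probability $1/4$, so (8) gives $\nu\le9n\rho$. For $g\perp\mathcal W$ we have $q_2(g)\le\nu\|g\|_2^2$, which proves (7). ∎

### E.2 The lower bound

*Proof of Theorem 3(a).* Put $t:=\varepsilon^2/9$. Apply Lemma 7 with the smallest $N$ for which $\rho\le\varepsilon t^2/15$. Then $N\le C\varepsilon^{-10}n$.

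Let $A$ be the union of the orbits with $\mathbb E_P[\alpha\mid\mathcal O]\ge t^2$, and let $\mathcal H_A$ consist of the functions in $\mathcal H$ supported on $A$. On $\mathcal H_A$ we have $\|g\|_2\le\|g\|_\alpha/t$. Let $V$ be the orthogonal complement of $\mathcal H_A\cap\mathcal W^\perp$ in $\mathcal H_A$, taken with respect to $\langle\cdot,\cdot\rangle_\alpha$. Then $\dim V\le2N+1$.

Fix a signal $f$ and write
$$\mathbf 1_A\mathcal R_\alpha f=v+g',\qquad v\in V,\quad g'\in\mathcal H_A\cap\mathcal W^\perp,\quad x:=\|g'\|_\alpha\le\|f\|_2.$$
Outside $A$, Jensen's inequality and Cauchy–Schwarz give
$$\|\mathbf 1_{A^c}\mathcal R_\alpha f\|_\alpha^2\le\mathbb E_P[\alpha f^2\mathbf 1_{A^c}]\le\|f\|_4^2\big(\mathbb E_P[\alpha\mathbf 1_{A^c}]\big)^{1/2}\le t\|f\|_4^2.$$
Therefore
$$\Delta_{\alpha,V}(f)\le x+\tfrac\varepsilon3\|f\|_4.\tag{10}$$

If $x=0$, we are done. Otherwise put $g:=g'/x$, so that $\|g\|_\alpha=1$ and $\langle g,f\rangle_\alpha=x$. Because $g$ is constant on orbits, $S_g=\sum_{y\in D}g(y)$ is a function of the released data. By (2), Cauchy–Schwarz and (7),
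$$\tfrac1n\mathbb E[S_gL_f]\le\Lambda(f)\sqrt{1+9\rho/t^2}\le(1+\varepsilon/3)\Lambda(f).$$
By (6), the left side is at least $x-(1/\sigma+\varepsilon/3)\|f\|_2$. Since $x\le\|f\|_2$, we obtain
$$\Lambda(f)\ge x-(1/\sigma+2\varepsilon/3)\|f\|_2.$$
Combining this with (10) and $\|f\|_2\le\|f\|_4$ proves the claim. ∎

### E.3 The matching sanitizer

*Proof of Theorem 3(b).* The case $\alpha\equiv0$ is trivial. Put $\eta:=(\varepsilon/12)^2$. Let the coordinates of $h:\mathcal Y\to\mathbb R^k$ form an $\alpha$-orthonormal basis of $V+\mathbb R\mathbf 1$, modulo functions of seminorm zero. Then $k\le\eta^7n$. The set $A:=\{\|h\|^2\le\eta^5n\}$ is a union of orbits, and Markov's inequality gives $\mathbb E_P[\alpha\mathbf 1_{A^c}]\le\eta^2$.

Choose a smooth function $\chi$ with $0\le\chi'\le1$, $|\chi|\le\eta$, and $\chi(u)=u$ for $|u|\le\eta/2$. The sanitizer draws one secret vector $\zeta\sim N(0,I/(\eta n))$ and sets
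$$\pi_\zeta(y):=\mathbf 1_A(y)\exp\big(\chi(\zeta\cdot h(y))-2\eta\big).$$
It keeps each $Y_i$ independently with probability $\alpha(Y_i)\pi_\zeta(Y_i)$, and releases a uniform member of each kept orbit. On $A$ we have $e^{-3\eta}\le\pi_\zeta\le e^{-\eta}$. Hence $\|\alpha'-\alpha\|_1\le3\eta+\eta^2\le\varepsilon$ and $\|1-\pi_\zeta\|_\alpha\le4\eta$.

By homogeneity, it suffices to consider a signal with $\|f\|_2=1$. Decompose $\mathcal R_\alpha f=b\cdot h+r$, with $r$ $\alpha$-orthogonal to the coordinates of $h$. Then
$$\|b\|\le1,\qquad\|r\|_\alpha\le\Delta_{\alpha,V}(f)\le1,\qquad\langle r,\mathbf 1\rangle_\alpha=0.$$

Let $X_i$ be $\mathcal O(Y_i)$ if sample $i$ is kept, and $\bot$ otherwise. Under $P_{\theta f}$, put $\zeta':=\zeta+\theta b$. The output is obtained from $X_1,\dots,X_n$ by a rule that does not depend on $\theta$. Its Fisher information is therefore at most that of the joint law of $(\zeta',X_1,\dots,X_n)$.

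The Gaussian vector $\zeta'$ contributes $\eta n\|b\|^2$. Given $\zeta'$, the $X_i$ are independent, with
$$\Pr(X_i=\mathcal O\mid\zeta')=\pi_{\zeta'-\theta b}(\mathcal O)\sum_{y\in\mathcal O}\alpha(y)P_{\theta f}(y).$$
At $\theta=0$, the logarithmic derivative of this probability is $r+e$, where
$$e:=\mathbf 1_A\big(1-\chi'(\zeta\cdot h)\big)\,b\cdot h.$$
The probability of $\bot$ is at least $1-e^{-\eta}\ge\eta/2$, and its derivative is $-\langle\pi_\zeta,r+e\rangle_\alpha$. The chain rule for Fisher information gives
$$\Lambda(f)^2\le\eta+\mathbb E_\zeta\|r+e\|_\alpha^2+\frac2\eta\,\mathbb E_\zeta\langle\pi_\zeta,r+e\rangle_\alpha^2.$$

For $y\in A$, the variable $\zeta\cdot h(y)$ has variance at most $\eta^4$. It exceeds $\eta/2$ in absolute value with probability at most $4\eta^2$, so $\mathbb E_\zeta\|e\|_\alpha^2\le4\eta^2$. Also, $|\langle\pi_\zeta,r\rangle_\alpha|=|\langle1-\pi_\zeta,r\rangle_\alpha|\le4\eta$. Taking square roots and using the triangle inequality,
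$$\Lambda(f)\le\sqrt\eta+\|r\|_\alpha+2\eta+6\sqrt{2\eta}\le\Delta_{\alpha,V}(f)+12\sqrt\eta=\Delta_{\alpha,V}(f)+\varepsilon.\qquad∎$$

*Proof of Corollary 4.* For $f\in\mathcal H$, we have $\Delta_{\alpha,V}(f)=\min_{v\in V}\|f-v\|_\alpha$.

For the upper bound, apply Theorem 3(b) with $\alpha\equiv\beta$, accuracy $\varepsilon^4$, and a subspace that nearly attains the width. Projecting that subspace onto $\mathcal H$ increases neither its dimension nor its distance from any member of $\mathcal F$.

For the lower bound, take $V$ from Theorem 3(a). Since $(\sqrt\alpha-\sqrt\beta)^4\le|\alpha-\beta|$, Hölder's inequality gives, for $f\in\mathcal F$ and $v\in V$,
$$\|\sqrt\beta f-\sqrt\alpha\,v\|_2\le\|f-v\|_\alpha+\varepsilon.$$
The space $\{\sqrt\alpha\,v:v\in V\}$ has dimension at most $C_\varepsilon n$. Hence $\sup_{f\in\mathcal F}\Delta_{\alpha,V}(f)\ge\sqrt\beta\,w_{C_\varepsilon n}(\mathcal F)-\varepsilon$, and Theorem 3(a) completes the proof. ∎

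## F Proof of the bound at constant strength

*Proof of Theorem 5.* Write $h_i:=h(Y_i)$, $m_a:=\mathbb E_ah$ and $\mu(a):=\mathbb E_a\sum_iB_ih_i$. The function $\mu$ is smooth, and it and its first derivatives are bounded. Since $h$ is constant on orbits, Gaussian integration by parts gives
$$\mathbb E\sum_{y\in D}a\cdot h(y)=\mathbb E[a\cdot\mu(a)]=\frac{\theta^2}d\,\mathbb E\operatorname{div}\mu(a).\tag{11}$$
Differentiating the likelihood of the observations,
$$\operatorname{div}\mu(a)=\sum_{i,j}\mathbb E_a\big[B_i\,h_i\cdot(h_j-m_a)(1+\xi_j/\sigma)\big].$$

Let $\omega(a)^2:=\mathbb E_a(h_1\cdot h_2)^2$. We have $h_i\cdot h_i=d$, $|h_i\cdot(h_i-m_a)|\le2d$, and $\mathbb E_a(h_i\cdot m_a)^2\le\omega(a)^2$. Each diagonal term thus differs from $d\,\mathbb E_aB_i$ by at most $\omega(a)+2d/\sigma$.

Given $h_i$, the variables $h_i\cdot(h_j-m_a)(1+\xi_j/\sigma)$ for $j\ne i$ are independent and centered. Their sum has unconditional second moment at most $2n\,\omega(a)^2$. Consequently,
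$$\big|\operatorname{div}\mu(a)-d\,\mathbb E_a|D|\big|\le3n^{3/2}\omega(a)+2nd/\sigma.\tag{12}$$

The hypothesis implies $\mathbb E_Ph=0$, so $P_a/P\le e^{a\cdot h}$. Under $P\otimes P$, the variable $h_1\cdot h_2$ is sub-Gaussian with variance proxy $K^2d$, so its fourth moment is at most $16K^4d^2$. By Cauchy–Schwarz,
$$\omega(a)^2\le\|P_a/P\|_2^2\cdot4K^2d\le4K^2d\,e^{2K^2\|a\|^2}.$$
Since $d\ge4K^2$ and $\theta\le1$,
$$\mathbb E\,\omega(a)\le2K\sqrt d\,(1-2K^2\theta^2/d)^{-d/2}\le2Ke^{2K^2}\sqrt d.$$
Substituting this and (12) into (11) proves the theorem with $C_K=6Ke^{2K^2}$. ∎

## G Exact scores with an unknown reference

Suppose the clean reference is proportional to $P(y)e^{\sigma x_{\mathcal O(y)}}$, where the $x_{\mathcal O}$ are independent standard Gaussians unknown to the sanitizer. The teacher tilts this reference by a signal $f\in\mathcal H$. The sanitizer draws $n$ samples and, as in SSG, obtains the exact teacher log probability of every response in each sampled orbit. For $y\in\mathcal O(Y_i)$, this log probability has the form $\log P(y)+Z_i'$. The transcript is therefore equivalent to $(Y_i,Z_i')_{i\le n}$.

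**Proposition 8.** *Fix $n$, $\sigma<\infty$ and a bound on $\|f\|_\infty$. As $\max_{\mathcal O}P(\mathcal O)\to0$, the total variation distance between $(Y_i,Z'_i-\sigma^2/2)_{i\le n}$ and the observations $(Y_i,Z_i)_{i\le n}$ in (1) tends to zero.*

*Proof.* The teacher is $P_f(y)e^{\sigma x_{\mathcal O(y)}-\sigma^2/2}/S$, where $S$ is the normalizer. Fix $y_1,\dots,y_n$ in distinct orbits, with $P_f$-masses $p_i$ and Gaussian variables $x_i$. Write
$$S=S_0+\sum_ip_ie^{\sigma x_i-\sigma^2/2}.$$
The variable $S_0$ has mean $1-\sum_ip_i$ and variance at most $e^{\sigma^2}\max_{\mathcal O}P_f(\mathcal O)$. It tends to one in probability, uniformly over the tuple.

Let $\gamma$ be the standard Gaussian density. Given $S_0$, the joint density of these samples and $(x_i)_{i\le n}$ is $S^{-n}\prod_iP_f(y_i)\gamma(x_i-\sigma)$. Change variables to $\xi_i:=x_i-\sigma-\sigma^{-1}\log S$. Then
$$Z_i'-\frac{\sigma^2}2=\log\frac{P_f(y_i)}{P(y_i)}+\sigma\xi_i,\qquad\frac{S_0}S=1-\sum_ip_ie^{\sigma\xi_i+\sigma^2/2}.$$
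The second identity shows that the change of variables is injective. Its Jacobian determinant is $S_0/S$.

For each fixed $\xi$, both $S$ and $S_0$ tend to one in probability. The ratio of the transformed density to $\prod_iP_f(y_i)\gamma(\xi_i)$ therefore tends to one in probability, uniformly over tuples in distinct orbits. These tuples have $P_f^{\otimes n}$-probability tending to one. By bounded convergence, the integral of the minimum of the two densities tends to one. ∎

Conclusions about expectations at a fixed signal strength thus carry over to exact scoring access in this limit. In particular, for fixed $d$ and $K$, Theorem 5 holds with an additional $o(1)$ error, on average over the reference. We claim the derivative bound in Theorem 3(a) only for model (1).
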